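# Number of Probes Needed for Signal Recovery from Time Series with Unknown and Heterogeneous Convolution Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal component analysis (PCA) of a time series is biased when each component is read by a probe with its own convolution kernel. We ask whether more probes can remove this bias when neither the kernels nor their distribution are known, and how many are needed. We consider kernels with $p$ time constants, at fixed duration and large noise level $\sigma$. We prove that a $K$-dimensional trajectory containing at least $K+p+1$ frequencies can be recovered up to a linear change of coordinates, and that this count is sharp. The minimax number of probes is of order $\sigma^{4(p+1)}$, against $\sigma^4$ for instantaneous measurements. It is attained by PCA on Slater determinants built from each trace and its time differences. The matching lower bound comes from time constants that repel like the eigenvalues of a random Hermitian matrix. We also find the exponent for generic distributions. Kernels with a rise and a decay time require $\sigma^8$ probes generically, and $\sigma^{12}$ in the worst case.

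## I. Introduction

Recordings of many units are commonly summarized by a trajectory in a few dimensions, usually obtained with PCA [1]. The accuracy of PCA is well understood in the spiked covariance model, where each unit instantaneously reports a noisy linear combination of the latent coordinates [2,3]. Real probes respond with a delay, which varies from one probe to the next. In neuroscience, the response of calcium indicators substantially changes the dynamics inferred from a neural population [4].

Legenkaia, Bourdieu and Monasson [5] included this feature in the spiked model. With $N$ probes and $T$ time steps, the data read

$$s_{i,t}=\sum_{\tau\ge0}F_{i,\tau}\sum_{k=1}^K e_i^{(k)}x^{(k)}_{t-\tau}+\sigma_i z_{i,t}, \tag{1}$$

where $x^{(k)}$ are the latent coordinates, $\mathbf e^{(k)}$ the modes, and $z$ is white noise. They computed the errors of PCA with the replica method and tested them on the kernels $F_{i,\tau}=e^{-\tau/d_i}-e^{-\tau/r_i}$, with random rise and decay times. They found that the dispersion of the kernels leaves an error on the modes even when the noise vanishes. A related artifact due to time shifts is described in [6].

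Is the missing information absent from the data, or only missed by PCA? If it is present, how many probes does it take to extract it? To our knowledge, these questions have not been addressed.

Several lines of work are close. Blind channel identification recovers a common input from several filtered copies, but relies on accurate data in each channel [7]. Short-panel econometrics has treated heterogeneous autoregressive coefficients [8], and common factors with a shared coefficient [9]. Closest to us is multi-reference alignment, where the kernels are random shifts. There the required number of samples is $\sigma^{2m}$, with $m$ the lowest order of moments that determines the signal [10]. For generic signals it is $\sigma^6$ under uniform shifts [11] and $\sigma^4$ under an unknown aperiodic distribution of shifts [12]. This principle extends to other group actions and latent-variable models [13,14], but $m$ has to be found for each problem.

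Here we find it for kernels with $p$ time constants. These kernels do not form a group, and their joint distribution with the loadings $e_i^{(k)}$ is unknown. We obtain three results.

1. If the trajectory contains $n\ge K+p+1$ frequencies, an explicit spectral method recovers it for every heterogeneous population of probes. Without noise it also recovers the modes exactly. If $K<n\le K+p$, recovery can be impossible.
2. The minimax squared error is of order $\min(1,\sigma^{4(p+1)}/N)$. Each unknown time constant therefore multiplies the number of probes by $\sigma^4$.
3. For $p\ge2$, $n\ge4K+p$ and generic sign-symmetric distributions, the exponent drops to $4\lfloor p/2\rfloor+4$. We verify the generic exponent explicitly for independent rise and decay times.

Section II defines the model and the error. Section III proves the upper and lower bounds. Section IV applies them to rise-and-decay kernels, and Section V discusses limitations and extensions.

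## II. Data model and errors

The integers $T$, $K$ and $p\ge1$ are fixed throughout. Unless stated otherwise, $\|\cdot\|$ is the Frobenius norm. We write $\Pi_Y$ for the orthogonal projector onto a subspace $Y$, and $\Delta(a)=\prod_{j<l}(a_l-a_j)$.

### A. Model definition

#### 1. Latent signal

Time is periodic modulo $T$. The coordinates $x^{(1)},\dots,x^{(K)}\in\mathbb R^T$ are linearly independent, and $X$ is their span. The sample-to-sample fluctuations of [5] are common to all probes, so we include them in $x^{(k)}$.

The time difference $(Dx)_t=x_t-x_{t-1}$ multiplies the Fourier coefficient $\tilde x_j$ by $\lambda_j=1-e^{-2\pi \mathrm{i}j/T}$. These eigenvalues are distinct, and all have positive real part except $\lambda_0=0$.

Let $J$ be the set of frequencies $j$ such that $\tilde x_j\neq0$ for some $x\in X$, and let $n=|J|$. The frequencies $j$ and $-j$ count separately. The real series with Fourier support in $J$ form an $n$-dimensional space $H$, which is the smallest $D$-invariant space containing $X$. We call $u\in X$ *full* if $\tilde u_j\ne0$ for all $j\in J$. Full vectors are open and dense in $X$.

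#### 2. Convolution kernels

For $\theta>0$, the operator $R_\theta=(1+\theta D)^{-1}$ is the convolution with the unit-area exponential kernel $\theta^\tau/(1+\theta)^{\tau+1}$. A probe is a cascade of $p$ such filters. Setting $P_{\boldsymbol\theta}(\lambda)=\prod_{\ell=1}^p(1+\theta_\ell\lambda)$, we observe

$$s_i=y_i+\sigma_iz_i,\qquad y_i=P_{\boldsymbol\theta_i}(D)^{-1}u_i,\qquad u_i=\sum_ke_i^{(k)}x^{(k)}. \tag{2}$$

Since $|1+\theta\lambda_j|\ge1$, we have $|y_i|\le|u_i|$.

The rise-and-decay kernel of [5] corresponds to $p=2$. With $\theta_1=(e^{1/r}-1)^{-1}$ and $\theta_2=(e^{1/d}-1)^{-1}$, it equals $(\theta_2-\theta_1)R_{\theta_1}R_{\theta_2}$ followed by a known one-step delay. The gain $\theta_2-\theta_1$ can be absorbed into $u$.

#### 3. Heterogeneity and noise

The pairs $(u_i,\boldsymbol\theta_i)$ are drawn independently from an unknown law $\mu$ on $X\times(0,\infty)^p$. The input and the time constants of a probe may be dependent. We assume that

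- **(H1)** $\mathbb E\exp(|u|^2/B^2)\le2$ for some $B>0$;
- **(H2)** the support of $\mu$ has nonempty interior.

The second assumption expresses that the probes are heterogeneous. We call $(X,\mu)$ a *model*, and say that it is *symmetric* if $\mu$ is invariant under $u\mapsto-u$. Centered Gaussian loadings independent of the kernels are an example.

A *box* is a set $U\times I_1\times\dots\times I_p$, where $U\subset X$ is a nonempty bounded open set of full vectors and the $I_\ell$ are disjoint nonempty open intervals. By (H2), the support of $\mu$ contains a box.

The $z_i$ are standard Gaussian vectors, independent of each other and of the probes. The noise levels are known. Upper bounds hold whenever all $\sigma_i\le\sigma$, and lower bounds are stated for $\sigma_i=\sigma$.

### B. Observable of interest

A linear change of latent coordinates can be absorbed into the unknown law of the loadings. The quantity to be estimated is thus $X$. We measure the error by

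$$d(\hat X,X)=\|\Pi_{\hat X}-\Pi_X\|_{\rm op},$$

the sine of the largest principal angle between the two $K$-dimensional spaces.

Our lower bounds are local. A *deformation* of $(X,\mu)$ is a family $(X_\varepsilon,\mu_\varepsilon)$, $0\le\varepsilon\le\varepsilon_0$, built in two steps:

- reweight $\mu$ by a probability density $\varrho_\varepsilon$ that is even in $u$ and satisfies $\sup|\varrho_\varepsilon-1|=O(\varepsilon)$;
- replace $u$ by $(1+\varepsilon A)u$, where $A$ is a fixed linear map of $H$ with $AX\not\subset X$.

We always take $\varepsilon_0$ small. Then $K$, $H$ and (H2) are preserved, (H1) holds with $2B$, and all moments are continuous in $\varepsilon$. Moreover $d(X_\varepsilon,X)\ge c\varepsilon$ for some $c>0$, because $AX\not\subset X$.

### C. From moments to errors

The next lemma is standard; see [10–13] for the method. For a polynomial $f$, define the Wick-ordered average

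$$\langle f\rangle=\frac1N\sum_{i=1}^N\big(e^{-\sigma_i^2\nabla^2/2}f\big)(s_i),$$

in which the exponential series terminates.

**Lemma 1.** *(i) If $f$ is homogeneous of degree $k$, then $\mathbb E|\langle f\rangle-\mathbb Ef(y)|^2\le C_f(B+\sigma)^{2k}/N$.*

*(ii) Suppose that all moments of $y$ of order less than $m$ are constant along a deformation. Then there are $c,\sigma_0>0$ such that, for all $\sigma\ge\sigma_0$, all $N$ and every estimator,*

$$\sup_{\varepsilon\le\varepsilon_0}\mathbb E_\varepsilon\, d(\hat X,X_\varepsilon)^2\ge c\min\Big(1,\frac{\sigma^{2m}}N\Big). \tag{3}$$

*Proof.* (i) Averaging over $z_i$ applies $e^{\sigma_i^2\nabla^2/2}$, so each term is unbiased. The terms are independent and bounded by $C(|s_i|+\sigma)^k$. Finally, (H1) gives $\mathbb E|u|^{2k}\le2\,k!\,B^{2k}$.

(ii) Let $M_k(\varepsilon)=\mathbb E_\varepsilon y^{\otimes k}$. For $k\ge1$, the definition of a deformation gives

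$$\|M_k(\varepsilon)-M_k(0)\|\le\big((1+C\varepsilon)^{k+1}-1\big)\mathbb E|u|^k\le\varepsilon\, C_1^k\sqrt{k!}.$$

The density of one trace relative to pure noise is $L_\varepsilon(s)=\mathbb E_\varepsilon\exp(s\cdot y/\sigma^2-|y|^2/2\sigma^2)$. By Jensen's inequality and Gaussian integration,

$$L_0(s)\ge\exp\big(s\cdot M_1(0)/\sigma^2-\mathbb E|y|^2/2\sigma^2\big),\qquad 
\mathbb E_{\rm noise}L_\varepsilon L_{\varepsilon'}=\sum_k\frac{M_k(\varepsilon)\cdot M_k(\varepsilon')}{k!\,\sigma^{2k}}.$$

Subtracting $M_1(0)$ from the data preserves the matching of moments and the form of the preceding bound, so we may take $M_1(0)=0$. For large $\sigma$, the $\chi^2$ divergence between the laws of one trace is then at most

$$e^{\mathbb E|y|^2/2\sigma^2}\sum_{k\ge m}\frac{\|M_k(\varepsilon)-M_k(0)\|^2}{k!\,\sigma^{2k}}\le C_2\,\varepsilon^2\sigma^{-2m}.$$

Choose $\varepsilon=\min(\varepsilon_0,\sigma^m/\sqrt{2C_2N})$. The two laws of the full data set are within $1/2$ in relative entropy, hence within $1/2$ in total variation. Under one of them, $\hat X$ misses its target by at least $d(X_\varepsilon,X)/2$ with probability at least $1/4$. ∎

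## III. Analytical calculation of the optimal error

### A. PCA on Slater determinants

#### 1. Elimination of the kernel

To a trace $y$ we associate the exterior product

$$W(y)=y\wedge Dy\wedge\dots\wedge D^py\in\Lambda^{p+1}\mathbb R^T .$$

Its coordinates are the maximal minors of the matrix $(y,Dy,\dots,D^py)$. It can be viewed as a Slater determinant of $p+1$ fermions on the time lattice. Since $u=P_{\boldsymbol\theta}(D)y$ equals $y$ plus a combination of $Dy,\dots,D^py$,

$$W(y)=u\wedge Dy\wedge\dots\wedge D^py. \tag{4}$$

Whatever the kernel, one of the fermions occupies an orbital in $X$. This is the only linear constraint on $W(y)$ within $\Lambda^{p+1}H$.

**Lemma 2.** *For full $u$, the vectors $R_\theta u$, with $\theta$ in any open interval, span $H$. On any box, the vectors $W(y)$ span $\mathcal S=X\wedge\Lambda^pH$.*

*Proof.* The Fourier coefficients of $R_\theta u$ are $\tilde u_j/(1+\theta\lambda_j)$. As functions of $\theta$ they are linearly independent, since their poles are distinct and at most one of them is constant. This proves the first claim.

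For distinct $\theta_\ell$, the polynomials $P_{\boldsymbol\theta}$ and $P_{\boldsymbol\theta}/(1+\theta_\ell\lambda)$, $\ell=1,\dots,p$, form a basis of the polynomials of degree at most $p$. This is seen by evaluating them at the points $-1/\theta_\ell$. Hence $y,Dy,\dots,D^py$ and $u,R_{\theta_1}u,\dots,R_{\theta_p}u$ are related by an invertible matrix, and

$$W(y)=c(\boldsymbol\theta)\;u\wedge R_{\theta_1}u\wedge\dots\wedge R_{\theta_p}u,\qquad c(\boldsymbol\theta)\ne0 .$$

By multilinearity and the first claim, these vectors span $u\wedge\Lambda^pH$ at fixed $u$. Finally, $U$ spans $X$. ∎

It follows that the matrix $\mathcal C=\mathbb E\,W(y)W(y)^\dagger$ has range exactly $\mathcal S$. Let $\delta(\mu)>0$ be its smallest nonzero eigenvalue.

#### 2. Reconstruction procedure

Let $\iota_v$ denote contraction with $v$, the adjoint of $\xi\mapsto v\wedge\xi$. For a symmetric operator $\mathcal A$ on $\Lambda^{p+1}\mathbb R^T$, the one-body density matrix $\gamma(\mathcal A)$ is the $T\times T$ matrix defined by $v^\dagger\gamma(\mathcal A)v'=\operatorname{Tr}(\iota_v\mathcal A\,\iota_{v'}^\dagger)$. Given $\delta>0$, we proceed as follows.

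1. *Averaging.* Compute $\hat{\mathcal C}=\langle WW^\dagger\rangle$.
2. *Thresholding.* Form the projector $\hat\Pi$ onto the eigenvectors of $\hat{\mathcal C}$ with eigenvalues above $\delta/2$.
3. *Reduction.* Return the span $\hat X$ of the top $K$ eigenvectors of $\gamma(\hat\Pi)$.

Fitting algebraic constraints through a lifted, noise-corrected moment matrix is an idea from adjusted least squares and generalized PCA [15,16]. What is specific here is the lift $W$ and the last step.

**Theorem 1.** *If $n\ge K+p+1$ and $\delta\le\delta(\mu)$, then*

$$\mathbb E\,d(\hat X,X)^2\le C(T,p)\,\frac{(B+\sigma)^{4(p+1)}}{\delta^2N}. \tag{5}$$

*Proof.* Take an orthonormal basis $b_1,\dots,b_T$ whose first $K$ vectors span $X$ and whose first $n$ vectors span $H$. The space $\mathcal S$ has the orthonormal basis $b_I=\bigwedge_{a\in I}b_a$, where $I\subset\{1,\dots,n\}$ has $p+1$ elements and meets $\{1,\dots,K\}$. Since $\gamma(b_Ib_I^\dagger)=\sum_{a\in I}b_ab_a^\dagger$, counting these sets gives

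$$\gamma(\Pi_{\mathcal S})=\binom{n-1}p\Pi_H-\binom{n-K-1}p\big(\Pi_H-\Pi_X\big). \tag{6}$$

Thus $X$ is the top eigenspace, with a gap $\binom{n-K-1}p\ge1$.

Let $(\hat c_a,\hat v_a)$ and $(c_b,v_b)$ be the eigenpairs of $\hat{\mathcal C}$ and $\mathcal C$. If $\hat c_a$ and $c_b$ lie on opposite sides of the threshold, then $|\hat c_a-c_b|\ge\delta/2$. Summing over such pairs,

$$\|\hat\Pi-\Pi_{\mathcal S}\|^2=\sum_{\rm opposite}(\hat v_a\cdot v_b)^2\le\frac4{\delta^2}\sum_{a,b}(\hat c_a-c_b)^2(\hat v_a\cdot v_b)^2=\frac4{\delta^2}\|\hat{\mathcal C}-\mathcal C\|^2 .$$

The Davis–Kahan theorem, in the form of [17], states that a symmetric perturbation $E$ moves the top $K$-dimensional eigenspace of a symmetric matrix by at most $2\|E\|$ divided by the unperturbed gap. Hence $d(\hat X,X)\le2\|\gamma(\hat\Pi-\Pi_{\mathcal S})\|$. Lemma 1(i) with $k=2p+2$ concludes. ∎

The eigenvalues in Eq. (6) are integers that do not depend on $\mu$. They also reveal $K$, as the multiplicity of the largest one.

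### B. Populations that hide the trajectory

The procedure uses moments of order $2p+2$. We now show that lower orders can be blind to a change of trajectory.

Let $w$ be a Lipschitz probability density on $\mathbb R$ that vanishes on $(-\infty,0]$ and has finite moments. A Gamma density of shape at least 2 is an example. Consider the law

$$\nu_w(d\boldsymbol\theta)\propto\Delta(\boldsymbol\theta)^2\prod_{\ell=1}^pw(\theta_\ell)\,d\theta_\ell , \tag{7}$$

which is the eigenvalue distribution of a unitarily invariant random matrix.

**Theorem 2.** *Let $(X,\mu)$ be any symmetric model with $n>K$ in which $\boldsymbol\theta$ has law $\nu_w$ and is independent of $u$. There is a deformation along which all moments of $y$ of order at most $2p+1$ are constant. It preserves the independence and the form (7). Consequently, the lower bound (3) holds with $2m=4(p+1)$.*

The proof combines two classical tools: the Aronszajn–Krein formula for rank-one perturbations [18], and determinantal formulas for averages of inverse characteristic polynomials [19]. We derive what we need.

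*Proof.* **Step 1: deformation of the weight.** For $\operatorname{Im}\zeta>0$, let $G(\zeta)=\int w(\theta)\,d\theta/(\theta-\zeta)$. Split the integral at $|\theta-\operatorname{Re}\zeta|=1$ and subtract $w(\operatorname{Re}\zeta)$ in the inner part. This gives

$$|G|\le b:=2\operatorname{Lip}(w)+\pi\sup w+1 .$$

For $\varepsilon b<1$, set

$$G_\varepsilon=\frac G{1+\varepsilon G},\qquad\text{so that}\qquad\operatorname{Im}G_\varepsilon=\frac{\operatorname{Im}G}{|1+\varepsilon G|^2}.$$

The function $G_\varepsilon$ is analytic, has positive imaginary part, and satisfies $-\mathrm iv\,G_\varepsilon(\mathrm iv)\to1$ as $v\to\infty$. By the Herglotz representation, it is the Stieltjes transform of a probability measure. Stieltjes inversion shows that this measure has a density $w_\varepsilon$ with

$$(1+\varepsilon b)^{-2}w\le w_\varepsilon\le(1-\varepsilon b)^{-2}w. \tag{8}$$

**Step 2: one time constant.** For $\operatorname{Re}\lambda\ge0$, define

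$$\psi(\lambda)=\int\frac{\lambda\,w(\theta)\,d\theta}{1+\theta\lambda},\qquad\Gamma(\lambda,\lambda')=\int\frac{w(\theta)\,d\theta}{(1+\theta\lambda)(1+\theta\lambda')}=\frac{\psi(\lambda)-\psi(\lambda')}{\lambda-\lambda'} .$$

Define $\psi_\varepsilon$ and $\Gamma_\varepsilon$ in the same way from $w_\varepsilon$. Continuing $G$ to $\mathbb C\setminus[0,\infty)$, we have $\psi(\lambda)=G(-1/\lambda)$. Hence $\psi_\varepsilon=\psi/g$ with $g=1+\varepsilon\psi$, and

$$g(\lambda)\,g(\lambda')\,\Gamma_\varepsilon(\lambda,\lambda')=\Gamma(\lambda,\lambda'),\qquad g(0)=1. \tag{9}$$

**Step 3: $p$ time constants.** Cauchy's determinant reads

$$\det\Big[\frac1{1+\theta_\ell\alpha_a}\Big]_{\ell,a\le p}=\pm\frac{\Delta(\boldsymbol\theta)\Delta(\boldsymbol\alpha)}{\prod_aP_{\boldsymbol\theta}(\alpha_a)}, \tag{10}$$

with a sign that depends only on $p$. Multiply two such determinants, with arguments $\boldsymbol\alpha$ and $\boldsymbol\alpha'$ in the right half-plane, and integrate. Andréief's identity gives

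$$\int\frac{\Delta(\boldsymbol\theta)^2\prod_\ell w(\theta_\ell)\,d\theta_\ell}{\prod_{a=1}^pP_{\boldsymbol\theta}(\alpha_a)P_{\boldsymbol\theta}(\alpha'_a)}=p!\,\frac{\det[\Gamma(\alpha_a,\alpha'_b)]}{\Delta(\boldsymbol\alpha)\Delta(\boldsymbol\alpha')}.$$

By Eq. (9), replacing $w$ with $w_\varepsilon$ divides this integral by $\prod_ag(\alpha_a)g(\alpha'_a)$. By dominated convergence, this remains true when arguments coincide or vanish.

Setting all arguments to zero shows that the normalization of (7) is unchanged. Setting only some of them to zero then yields

$$\mathbb E_{\nu_{w_\varepsilon}}\prod_{a=1}^k\frac{g(\alpha_a)}{P_{\boldsymbol\theta}(\alpha_a)}=\mathbb E_{\nu_w}\prod_{a=1}^k\frac1{P_{\boldsymbol\theta}(\alpha_a)}\qquad\text{for all }k\le2p. \tag{11}$$

**Step 4: matching of the moments.** Take $A=\psi(D)$, which is a real matrix, and $\varrho_\varepsilon=\prod_\ell w_\varepsilon(\theta_\ell)/w(\theta_\ell)$. By Eq. (8), $\varrho_\varepsilon=1+O(\varepsilon)$ uniformly. In the deformed model,

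$$\tilde y_j=\tilde u_j\,g(\lambda_j)/P_{\boldsymbol\theta}(\lambda_j),$$

where $u$ has its original law and is independent of $\boldsymbol\theta\sim\nu_{w_\varepsilon}$. By Eq. (11), the moments of order at most $2p$ do not depend on $\varepsilon$. Those of order $2p+1$ vanish by symmetry.

**Step 5: the trajectory does move.** The argument of $1+\theta\lambda_j$ lies between $0$ and $\arg\lambda_j$, and $|\arg\lambda_j|<\pi/2$, with the convention $\arg0=0$. The integrand of $\Gamma(\lambda_j,\lambda_l)$ therefore stays in a sector of opening less than $\pi$, so

$$\Gamma(\lambda_j,\lambda_l)\ne0. \tag{12}$$

The values $\psi(\lambda_j)$ are thus distinct, and $D$ is a polynomial in $A$. If $AX\subset X$, then $X$ would be $D$-invariant, contradicting $n>K$. ∎

The deformation has a simple meaning. Since $A=D\int R_\theta\,w(\theta)\,d\theta$, it adds a smoothed time derivative to the trajectory, which advances it slightly. The probes are slowed down to compensate.

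When $n\ge K+p+1$, the matrix $\mathcal C$ is continuous and of constant rank along the deformation, so $\delta(\mu_\varepsilon)$ stays bounded below. Theorems 1 and 2 then give our main result.

**Corollary.** *Let $T\ge K+p+1$, fix $B$, and let $\mathcal M$ be the class of models with $n\ge K+p+1$ and $\delta(\mu)\ge\delta$. For every small enough $\delta>0$, uniformly in $N\ge1$ and in large $\sigma$,*

$$\inf_{\hat X}\ \sup_{\mathcal M}\ \mathbb E\,d(\hat X,X)^2\asymp\min\Big(1,\frac{\sigma^{4(p+1)}}N\Big). \tag{13}$$

### C. Signals with too few frequencies

If $n=K$, then $X=H$ is simply the span of the noiseless traces. Apart from this case, the condition on $n$ in Theorem 1 cannot be weakened.

**Theorem 3.** *For every $X$ with $K<n\le K+p$, there are models $(X,\mu)$ and $(X',\mu')$ with $X'\ne X$ that generate the same distribution of data.*

*Proof.* Fix a full $u$. By Lemma 2 and $n-K\le p$, we can choose $\boldsymbol\theta$ such that $X$ and the vectors $R_{\theta_\ell}u$ together span $H$. Consider the map $\Psi(u,\boldsymbol\theta)=P_{\boldsymbol\theta}(D)^{-1}u$. Its derivatives in $u$ span $P_{\boldsymbol\theta}(D)^{-1}X$, and

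$$\partial_{\theta_\ell}\Psi=P_{\boldsymbol\theta}(D)^{-1}(R_{\theta_\ell}u-u)/\theta_\ell .$$

So $\Psi$ is a submersion into $H$ at the chosen point. Let $y_0$ be its value there.

For small $\varepsilon>0$, the map $(1+\varepsilon D)\Psi$ takes the value $y_0$ at a nearby point, where it is also a submersion. It describes traces generated from $X'=(1+\varepsilon D)X\ne X$. A submersion is a projection in local coordinates. The uniform law on a small ball of $H$ around $y_0$ is therefore the image, under each map, of a compactly supported law satisfying (H2). ∎

### D. Generic populations

The laws (7) are special when $p\ge2$, and most populations need fewer probes. In this subsection $p\ge2$, and

$$m=2\lfloor p/2\rfloor+2$$

is the smallest even integer above $p$. We use the tensor of order-$m$ moments

$$\Omega=\mathbb E\,W(y)\otimes\phi(y),$$

where $\phi(y)=1$ for odd $p$ and $\phi(y)=y$ for even $p$.

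For a subspace $Y$, let $Q_Y$ project the exterior factor onto the exterior algebra of $Y^\perp$. By Eq. (4), $Q_X\Omega=0$. We call the model *regular* if

$$\kappa=\inf_{X'\ne X}\frac{\|Q_{X'}\Omega\|}{d(X',X)}>0,$$

where $X'$ runs over $K$-dimensional spaces. Let $\check X$ minimize $\|Q_{X'}\langle W\otimes\phi\rangle\|$ over all $K$-dimensional $X'$.

**Theorem 4.** *(a) Every symmetric model with $n\ge K+p+1$ has a deformation for which (3) holds with this value of $m$.*

*(b) For a regular model, $\mathbb E\,d(\check X,X)^2\le C(B+\sigma)^{2m}/(\kappa^2N)$. Moreover, $\kappa$ stays bounded below along any deformation.*

*(c) Fix $B$ and a space $X$ with $n\ge4K+p$. The regular laws are open and dense, in total variation, among the symmetric laws satisfying (H1) and (H2).*

#### 1. Proof of the lower bound (a)

We first show that *no nonzero polynomial $f$ on $H$ of degree at most $p$ vanishes on all the traces of a box*. For $K=1$ the traces lie on a reciprocal linear space, whose equations are known [20], but a direct argument is short.

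Rescaling $u$ shows that we may take $f$ homogeneous. Fix a full $u$ in the box. The polynomials $cP_{\boldsymbol\theta}$ fill an open set of real polynomials of degree at most $p$. Hence $f$ vanishes at the point $\tilde y_j=\tilde u_j/P(\lambda_j)$ for every complex $P$ of degree at most $p$ that has no zero among the $\lambda_j$, $j\in J$.

Choose $J'\subset J$ with $|J'|=p$ and nonzero numbers $a_j$, $j\in J'$. Let $P_1$ have degree less than $p$ and satisfy $P_1(\lambda_j)=\tilde u_j/a_j$ on $J'$. Set

$$P(\lambda)=P_1(\lambda)+t\prod_{j\in J'}(\lambda-\lambda_j).$$

As $t\to\infty$, we have $\tilde y_j=a_j$ on $J'$ and $\tilde y_j\to0$ elsewhere. Thus $f$ vanishes on every $p$-dimensional Fourier coordinate subspace. Each monomial of $f$ involves at most $p$ coordinates, so $f=0$.

Now let $(f_a)$ be a basis of the even real polynomials on $H$ of degree at most $p$, including the constant. Let $\chi$ be the indicator of a box in the support together with its mirror image under $u\mapsto-u$. Take $A=D$ and $\varrho_\varepsilon=1+\chi\sum_bc_bf_b(y)$, and impose

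$$\mathbb E\big[\varrho_\varepsilon\,f_a\big((1+\varepsilon D)y\big)\big]=\mathbb Ef_a(y)\qquad\text{for all }a .$$

This is a linear system for $c$. At $\varepsilon=0$ its solution is zero, and its matrix $\mathbb E[\chi f_af_b]$ is positive definite by the claim above. It therefore has a solution $c=O(\varepsilon)$. Odd moments vanish by symmetry, so all moments of order less than $m$ are constant. Lemma 1(ii) applies. ∎

#### 2. Proof of the upper bound (b)

Write $E=\langle W\otimes\phi\rangle-\Omega$. By the definition of $\check X$,

$$\kappa\,d(\check X,X)\le\|Q_{\check X}(\Omega+E)\|+\|E\|\le\|Q_X(\Omega+E)\|+\|E\|\le2\|E\| ,$$

and Lemma 1(i) gives the bound.

Next, $\|Q_{X'}-Q_X\|_{\rm op}\le(p+1)\,d(X',X)$. At fixed $X$, the quantity $\kappa$ is therefore a Lipschitz function of $\Omega\in\ker Q_X$. It is also invariant under a joint rotation of $X$ and $\Omega$. Hence it is continuous along deformations. ∎

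#### 3. Proof of genericity (c)

For $v\in X$, define

$$\eta(v)=\mathbb E\,(v\cdot u)\,(Dy\wedge\dots\wedge D^py)\otimes\phi(y).$$

**Lemma 3.** *The model is regular if $Q_Y\eta(v)\ne0$ for every nonzero $v\in X$ and every $Y\supset X$ of dimension at most $2K$.*

*Proof.* By compactness, $\|Q_Y\eta(v)\|\ge c|v|$ uniformly in $v$ and $Y$. Given $X'$, choose a unit vector $v'\perp X'$ whose projection $v=\Pi_Xv'$ has norm $d(X',X)$. Set $Y=X+X'$. When Eq. (4) is contracted with $v'$, the projector $Q_Y$ removes every term that still contains the factor $u$. Hence

$$Q_Y\,\iota_{v'}\,Q_{X'}\Omega=Q_Y\,\iota_{v'}\Omega=Q_Y\eta(v),$$

and $\|Q_{X'}\Omega\|\ge c\,d(X',X)$. ∎

Let $\omega(\mu)=\mathbb E\,W(y)\,y(1)^{m-p-1}\in\mathcal S$, where $y(1)$ is the value of the trace at time 1. This is a component of $\Omega$. Set $Z=H\cap X^\perp$ and, with the basis used in Theorem 1,

$$\eta_k=Q_X\,\iota_{b_k}\omega\in\Lambda^pZ,\qquad k=1,\dots,K .$$

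Each $\eta_k$ is the corresponding component of $Q_X\eta(b_k)$. The linear map $\omega\mapsto(\eta_1,\dots,\eta_K)$ sends $\mathcal S$ onto $(\Lambda^pZ)^K$.

If the criterion of Lemma 3 fails, some nontrivial combination of the $\eta_k$ vanishes on a subspace of $Z$ of dimension $n'=n-2K$. The combination and the subspace depend on $K-1+Kn'$ parameters. Each choice imposes $\binom{n'}p$ independent linear conditions. Since $n'\ge2K+p$,

$$\binom{n'}p\ge\binom{n'}2>K(n'+1).$$

The exceptional $\omega$ thus form a semialgebraic set of positive codimension. It lies in the zero set of a nonzero polynomial $\mathcal P$ on $\mathcal S$.

The linear form $y\mapsto y(1)$ is nonzero on the shift-invariant space $H$. By the claim in part (a), there is a box on which $y(1)\neq0$ and $e^{|u|^2/B^2}\le2$. By Lemma 2, the values of $W(y)\,y(1)^{m-p-1}$ on this box span $\mathcal S$. Their convex hull with the origin has nonempty interior. Since $m$ is even, some finitely supported symmetric law $\mu'$ satisfies (H1) and $\mathcal P(\omega(\mu'))\ne0$.

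For any symmetric model, the mixture $(1-t)\mu+t\mu'$ is then regular for all but finitely many $t\in[0,1)$. This proves density. Under (H1), $\Omega$ is continuous in total variation, so openness follows from the continuity of $\kappa$. ∎

## IV. Application to rise-and-decay kernels

### A. Independent rise and decay times

In the simulations of [5], the rise and decay times are drawn independently. Such laws are not generic, so Theorem 4(c) does not decide their case.

**Theorem 5.** *Let $p=2$. Assume that $\theta_1$, $\theta_2$ and the loading vector $e\sim\mathcal N(0,I_K)$ are independent and that (H2) holds. Fix a space $H$ of centered signals, $0\notin J$, with $n\ge K(4K+2)$. Then the model is regular for Lebesgue-almost every trajectory $(x^{(1)},\dots,x^{(K)})\in H^K$. If $K=1$, it is regular for every centered trajectory with at least six frequencies.*

By Theorem 4, the optimal squared error near these models is of order $\min(1,\sigma^8/N)$.

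*Proof.* **Step 1: a nonvanishing Pfaffian.** Let $I\subset J$ consist of $q$ pairs $\{j,-j\}$, and let $j_*\in J$. We claim that the antisymmetric matrix

$$\beta_{jl}=(\lambda_l-\lambda_j)\,\mathbb E\frac1{P_{\boldsymbol\theta}(\lambda_j)P_{\boldsymbol\theta}(\lambda_l)P_{\boldsymbol\theta}(\lambda_{j_*})},\qquad j,l\in I,$$

is invertible. The factorization that proves this is a form of a Pfaffian identity of Okada [21].

With $f_j(\theta)=(1+\theta\lambda_j)^{-1}$, we have

$$\frac{\lambda_l-\lambda_j}{P_{\boldsymbol\theta}(\lambda_j)P_{\boldsymbol\theta}(\lambda_l)}=\frac{f_j(\theta_1)f_l(\theta_2)-f_j(\theta_2)f_l(\theta_1)}{\theta_1-\theta_2}.$$

Set $h=f_{j_*}\prod_{j\in I}f_j$, and let $(a_k,b_k)$, $k\le q$, be independent copies of $(\theta_1,\theta_2)$. Taking the $q$-th exterior power of $\beta$ and using Eq. (10) in size $2q$ gives

$$\operatorname{Pf}\beta=\pm\frac{\Delta(\lambda_I)}{q!}\,\mathbb E\Big[\Delta(a)\Delta(b)\prod_{k\ne l}(a_k-b_l)\prod_kh(a_k)h(b_k)\Big].$$

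The integrand is bounded. By independence, we may average it over permutations of the $a_k$ alone. By Cauchy's determinant again, this replaces $\prod_{k\ne l}(a_k-b_l)$ with

$$\frac1{q!}\prod_{k,l}(a_k-b_l)\,\det\Big[\frac1{a_k-b_l}\Big]=\pm\frac{\Delta(a)\Delta(b)}{q!}.$$

Andréief's identity then yields

$$\operatorname{Pf}\beta=\pm\Delta(\lambda_I)\prod_{\ell=1,2}\det\Big[\mathbb E\,\theta_\ell^{\,k+l}h(\theta_\ell)\Big]_{k,l=0}^{q-1}. \tag{14}$$

Since $I=-I$, the product $\prod_{j\in I}f_j$ is positive, so $\operatorname{Re}h>0$. Each Hankel matrix in Eq. (14) is thus complex symmetric with positive definite real part, hence invertible. This proves the claim.

**Step 2: reduction to one example.** For $c\in\mathbb C^K$ and $j_*\in J$, consider the two-form

$$\mathbb E\,(c\cdot e)\,\tilde y_{j_*}\,Dy\wedge D^2y. \tag{15}$$

A two-form that vanishes on a subspace of codimension at most $2K$ has rank at most $4K$. By Lemma 3, it is enough to show that for every $c\ne0$ one of the forms (15) has rank above $4K$.

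These forms are linear in $c$ and polynomial in the trajectory. Projection along complex projective space preserves algebraic sets. The complex trajectories for which the rank condition fails therefore form an algebraic set. If one trajectory lies outside this set, so does almost every real trajectory.

**Step 3: the example.** Give the $x^{(k)}$ disjoint Fourier supports $I_k$, each made of $2K+1$ pairs. This is possible because $0\notin J$ and $n\ge K(4K+2)$. If $c_k\ne0$, choose $j_*\in I_k$. In Fourier coordinates, the $I_k\times I_k$ block of (15) is

$$3c_k\,\tilde x^{(k)}_{j_*}\,\big(\lambda_j\tilde x^{(k)}_j\big)\,\beta_{jl}\,\big(\lambda_l\tilde x^{(k)}_l\big),$$

which has rank $4K+2$ by Step 1. For $K=1$, this computation applies to every trajectory, using any three pairs in its support. ∎

For comparison, suppose that the laws of the two time constants have been calibrated beforehand. We have

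$$\mathbb E\,\tilde y_j\tilde y_l=\Gamma_1(\lambda_j,\lambda_l)\,\Gamma_2(\lambda_j,\lambda_l)\,\mathbb E\,\tilde u_j\tilde u_l ,$$

where $\Gamma_\ell$ is the function $\Gamma$ for the law of $\theta_\ell$. The argument for Eq. (12) holds for any law, so we can divide by these known factors. This gives the covariance of $u$, whose range is $X$. By Lemma 1(i), a number of probes of order $\sigma^4$ then suffices.

### B. Recovery of the modes at weak noise

We return to the residual error on the modes found in [5]. The following statement holds for every $p$.

**Proposition.** *Assume that $\mu$ has a density, $n\ge K+p+1$, $\sigma=0$ and $N\ge\dim\mathcal S$. Then the data almost surely determine $X$, every kernel and every input $u_i$.*

*Proof.* By Lemma 2 and analyticity, $W(y)$ falls in a given proper subspace of $\mathcal S$ with probability zero. The $W(y_i)$ therefore span $\mathcal S$ almost surely, and Eq. (6) gives $X$.

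Since $n-K\ge p$, Lemma 2 provides a point $(u,\boldsymbol\theta)$ at which the vectors $R_{\theta_\ell}u$ are independent modulo $X$. By the change of basis in its proof, so are $Dy,\dots,D^py$. By analyticity, this holds almost everywhere. The condition

$$y_i+\sum_{k=1}^pc_kD^ky_i\in X$$

then has a unique solution $c$. It consists of the coefficients of $P_{\boldsymbol\theta_i}$, and the resulting vector is $u_i$. ∎

Expanding the $u_i$ on a basis of $X$ gives the modes exactly, up to a linear change of latent coordinates. For such signals, the residual error comes from PCA and not from a loss of information.

The figure-of-eight test signal of [5], without its fluctuations, has $K=2$ and $n=4$. For $p=2$ it falls under Theorem 3, so its recovery needs further assumptions on $\mu$. Adding one harmonic brings it under Theorem 1.

## V. Conclusion

We have shown that unknown and heterogeneous kernels do not prevent the recovery of a latent trajectory with enough frequencies, and we have determined their cost. For rise-and-decay kernels, $\sigma^4$ probes suffice when the time constants are independent with known laws and are independent of the loadings. The number becomes $\sigma^8$ for generic unknown laws and $\sigma^{12}$ in the worst case. For purely exponential kernels, Eq. (7) imposes no special form on the law, and $\sigma^8$ probes are already necessary.

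The trajectory returned by PCA, with or without smoothing, is a function of $\frac1N\sum_is_is_i^\dagger$. The limit of this matrix is constant along the deformations we constructed, so second-order statistics cannot separate a change of trajectory from a change of kinetics. For calcium imaging at low signal-to-noise ratio, this suggests that calibrating the distribution of the time constants can be worth far more than enlarging the field of view.

Several questions remain open. First, our results hold at fixed $T$ and known noise levels, and we have not tracked how the constants depend on $T$. They do not cover the proportional regime $T\propto N$ studied in [5]. Second, Theorem 5 takes the loadings to be independent of unit-area kernels. The normalization of [5] ties the gain to the time constants. Theorems 1 and 4(a) then place the exponent between 8 and 12, but we have not determined it for that particular law. Last, it would be useful to know whether, for long signals, the random-matrix laws (7) are essentially the only ones that force the largest exponent.
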